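# Sharp Convergence of Accelerated Markov Chain Monte Carlo on Discrete States with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Liu, Zuo and Li sample a distribution $\pi$ on a finite graph by moving $M$ interacting particles along a damped Hamiltonian flow. Their convergence theorem gives the decay $O(e^{-\sqrt\lambda t})$ for the deterministic flow, with a constant mobility and a $\lambda$-strongly convex potential. We prove convergence of the time-discrete particle algorithm, for state-dependent mobilities and without convexity. Uniformly in time, the expected energy is $O(e^{-2\rho t}+M^{-2})$ for every $\rho$ below an optimal threshold, which equals $\sqrt\lambda$ at critical damping. For large $M$, the long-run mean error is within a constant factor of the smallest error of any $M$-point histogram. If moreover $M\pi$ is an integer vector, the histogram becomes exactly $\pi$ after $O(\log M)$ iterations on average. For the Fisher-information methods, every positive initial distribution is allowed. We also prove continuous-time bounds with dimension-free constants.

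**Keywords:** Markov chain Monte Carlo; damped Hamiltonian flows; Wasserstein metrics on graphs; interacting particles; quantization.

## 1 Introduction

Markov chain Monte Carlo (MCMC) methods approximate a target $\pi$ using only ratios of its weights. On a finite state space, the histogram of $M$ independent Metropolis–Hastings (MH) chains has two sources of error. Its bias decays at the spectral gap $\alpha$, and its fluctuations remain of order $M^{-1/2}$.

The master equation of a reversible chain is a gradient flow for a discrete Wasserstein metric (Maas, 2011; Chow et al., 2012). Zhou et al. (2025) added momentum to this flow and simulated the result by interacting particles, a method they call accelerated MCMC (aMCMC). Their convergence theorem (Section 4.3 of their paper) assumes a constant mobility, a $\lambda$-strongly convex potential $\mathcal U$, and damping $\gamma=2\sqrt\lambda$. It states that the deterministic flow satisfies
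$$\mathcal U(p(t))-\mathcal U(\pi)=O(e^{-\sqrt\lambda t}).\tag{1}$$
This theorem does not cover their preferred `log-Fisher` method, whose mobility depends on the state. Nor does it cover the particles, for which they observed numerically an error of order $1/M$. We therefore ask:

*How fast, and to what accuracy, does the finite-particle algorithm converge?*

In this paper we answer both questions for every method in Table 1. Let $p^{(k)}$ be the histogram after $k$ steps of size $h$, and let $d_M\le\sqrt n/M$ be the distance from $\pi$ to the nearest histogram of $M$ particles on the $n$ states. Take $\gamma=2\sqrt\lambda$, where $\lambda$ now bounds the Hessian only at $\pi$. For every $\rho<\sqrt\lambda$, small $h$ and large $M$, Theorems 4 and 5 give
$$\mathbb E\,\mathcal U(p^{(k)})-\mathcal U(\pi)\le C\big(e^{-2\rho kh}+M^{-2}\big),\qquad d_M\le\limsup_{k\to\infty}\mathbb E|p^{(k)}-\pi|\le Cd_M .$$
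The exponent is thus arbitrarily close to twice that in (1), and it cannot be larger. The second estimate proves the observed $1/M$ accuracy and sharpens it to optimality, up to a constant, for each large $M$.

| Method | $\theta_{ij}$ | potential $\mathcal U$ | $\lambda$ | energy level $\bar H$ |
|---|---|---|---|---|
| `Chi-squared` | $1$ | $\frac12\sum_i\pi_i(r_i-1)^2$ | $\alpha$ | below $\min_{\partial\mathbb P(V)}\mathcal U$ |
| `KL` | log-mean | $\mathrm D_{\rm KL}=\sum_ip_i\log r_i$ | $\alpha$ | below $\min_{\partial\mathbb P(V)}\mathcal U$ |
| `log-Fisher` | log-mean | $\mathrm I=\frac12\sum_{i\sim j}\omega_{ij}(r_i-r_j)\log\frac{r_i}{r_j}$ | $\alpha^2$ | any |
| `con-Fisher` | $1$ | $\frac12\sum_{i\sim j}\omega_{ij}\log^2\frac{r_i}{r_j}$ | $\alpha^2$ | any |
| `KL+Fisher` | log-mean | $\mathrm D_{\rm KL}+\mathrm I$ | $\alpha+\alpha^2$ | any |

*Table 1: Dynamics satisfying Assumption 1. Here $r_i=p_i/\pi_i$, and the log-mean is $(r_i-r_j)/\log(r_i/r_j)$. The first four methods are those of Zhou et al. (2025).*

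For deterministic flows, exponents better than (1) are known. Polyak (1964) obtained the local exponent $2\sqrt\lambda$ by linearization. Aujol et al. (2022) obtained $\sqrt{2\lambda}$ globally in the flat convex case, with a different damping. The closest work on graphs is Zheng et al. (2026), who prove the sharp local rate for a KL flow with logarithmic-mean mobility. Their scheme evolves a density and has no particles. Barboni et al. (2026) study a different, single-chain Hamiltonian sampler on discrete spaces.

Jump rates that vanish at equilibrium also occur in swarm methods (Bandyopadhyay et al., 2014; Le and Miclo, 2026) and in selfish load balancing. In the latter field, protocols without momentum are known to reach exact equilibria (Berenbrink et al., 2007; Adolphs and Berenbrink, 2011). The principle that the noise shrinks with the imbalance is already present there. Akbari et al. (2014) bound the rounding error of a linear second-order balancing scheme. The aMCMC algorithm is nonlinear, and its momentum can move particles uphill.

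Section 2 defines the flow and the algorithm. Section 3 contains the main theorems, Section 4 gives the dimension-free bounds, and Section 5 discusses limitations.

**Notations.** Let $V=\{1,\dots,n\}$ with $n\ge2$. Let $Q$ be an irreducible rate matrix, reversible with respect to $\pi>0$, and let $\alpha$ be the smallest positive eigenvalue of $-Q$. Put $\omega_{ij}=\pi_iQ_{ij}$. We write $i\sim j$ if $\omega_{ij}>0$, and $\sum_{i\sim j}$ runs over unordered edges.

Vectors are rows, $e_i$ are the coordinate vectors, and $|\cdot|$ is the Euclidean norm. We write $\langle a,b\rangle_A=aAb^\top$ and $\|a\|_A^2=\langle a,a\rangle_A$. The simplex is $\mathbb P(V)$, its relative interior is $\mathbb P_+$, and
$$\mathbb P_M=\mathbb P(V)\cap M^{-1}\mathbb Z^n,\qquad d_M=\min_{q\in\mathbb P_M}|q-\pi|.$$
Gradients and Hessians are taken along the tangent space $\mathbb 1^\perp$. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

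## 2 Preliminaries

### 2.1 Damped Hamiltonian Flow on the Simplex

Given mobilities $\theta_{ij}(p)=\theta_{ji}(p)>0$, let $\mathbb K(p)$ be the graph Laplacian with weights $\omega_{ij}\theta_{ij}(p)$. It is positive definite on $\mathbb 1^\perp$. Set
$$\mathcal T=\tfrac12\psi\mathbb K(p)\psi^\top=\tfrac12\sum_{i\sim j}\omega_{ij}\theta_{ij}(p)(\psi_i-\psi_j)^2,\qquad\mathcal H=\mathcal T+\mathcal U(p).$$
Only differences of the momentum matter, so we take $\psi\in\mathbb 1^\perp$. For a constant $\gamma>0$, the aMCMC flow is
$$\dot p=\psi\mathbb K(p),\qquad\dot\psi=B(p,\psi):=-\gamma\psi-\nabla_p\mathcal H(p,\psi).\tag{2}$$
We identify $(p,\psi)$ with $z=(x,\psi)$, where $x=p-\pi$, and write (2) as $\dot z=F(z)$. A dot over a function of $z$ denotes its derivative along $F$. In particular, $\dot{\mathcal H}=-2\gamma\mathcal T$.

**Assumption 1.** The functions $\theta_{ij}$ and $\mathcal U\ge0$ are $C^3$ on $\mathbb P_+$. We have $\mathcal U(\pi)=0$, and $S=\mathrm D^2\mathcal U(\pi)$ is positive definite on $\mathbb 1^\perp$. For a fixed $\bar H>0$, the set $\{p\in\mathbb P_+:\mathcal U(p)\le\bar H\}$ is compact and contains no critical point other than $\pi$.

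The set $\Omega=\{(p,\psi)\in\mathbb P_+\times\mathbb 1^\perp:\mathcal H\le\bar H\}$ is then a compact neighborhood of $z=0$. With $K=\mathbb K(\pi)$ and its pseudoinverse $K^\dagger$, define
$$\lambda=\min_{0\ne x\in\mathbb 1^\perp}\frac{\|x\|_S^2}{\|x\|^2_{K^\dagger}},\qquad\rho_*=\frac\gamma2-\sqrt{\Big(\frac{\gamma^2}4-\lambda\Big)_+}.\tag{3}$$

The linearization $\dot z=zJ$ of (2) reads $\dot x=\psi K$, $\dot\psi=-\gamma\psi-xS$. On $\mathbb 1^\perp$, the matrix $SK$ is diagonalizable with smallest eigenvalue $\lambda$. The linearization therefore splits into scalar damped oscillators. Hence the largest real part of an eigenvalue of $J$ is $-\rho_*$, and
$$\|e^{tJ}\|\le C(1+t)e^{-\rho_*t}.\tag{4}$$
We have $\rho_*\le\sqrt\lambda$, with equality exactly when $\gamma=2\sqrt\lambda$.

### 2.2 Jump Process and Restart

Fix $z^{(0)}\in\Omega$ with $p^{(0)}\in\mathbb P_M$ and $\mathcal H(z^{(0)})\le\bar H/2$. One iteration from $(p,\psi)\in\Omega$ consists of three steps.

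1. Independently, each particle at $i$ moves to a neighbor $j$ with probability $h\,\omega_{ij}\theta_{ij}(p)(\psi_j-\psi_i)_+/p_i$. Let $\hat p$ be the new histogram.
2. If $\hat p\in\mathbb P_+$, set $\hat\psi=\psi+hB(\hat p,\psi)$.
3. If $\hat p\in\mathbb P_+$ and $(\hat p,\hat\psi)\in\Omega$, accept this state. Otherwise restart from $z^{(0)}$.

On $\Omega$, a given particle moves with probability at most $Ch|\psi|$, so Step 1 is well defined for small $h$.

Steps 1 and 2 are the update in Algorithm 3 of Zhou et al. (2025). Step 3 replaces their safeguards, which add particles and shorten the step. Theorem 4(b) shows that this choice is immaterial for exponentially many iterations.

## 3 Convergence Analysis for General Mobilities

Assumption 1 holds throughout this section. Constants may depend on $Q,\theta,\mathcal U,\gamma,\bar H$ and $\rho$. They never depend on $M$, $k$ or $z^{(0)}$, and they depend on $h$ only in Section 3.3.

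### 3.1 A Lyapunov Function with the Sharp Exponent

**Lemma 2.** *Let $0<\rho<\rho_*$. There are a $C^2$ function $W$ on $\mathbb 1^\perp\times\mathbb 1^\perp$, constant outside a compact set, and a number $w_0>0$ such that:*

1. *on $\Omega$, we have $W\asymp\mathcal H\asymp|z|^2$, $|\nabla W|\le C|z|$ and $\dot W\le-2\rho W$;*
2. *$W\le w_0$ on $\{z\in\Omega:\mathcal H\le\bar H/2\}$, and $W>w_0$ outside $\Omega$.*

**Proof.** By Assumption 1 and compactness, on $\Omega$ we have $\mathcal U\asymp|x|^2$, $|\nabla\mathcal U|\asymp|x|$, $\mathcal T\asymp|\psi|^2$ and $|\nabla_p\mathcal T|\le C|\psi|^2$.

Following Haraux and Jendoubi (1998), put $\mathcal L=\mathcal H+\varepsilon\langle\psi,\nabla\mathcal U\rangle$. On $\Omega$,
$$\frac{d}{dt}\langle\psi,\nabla\mathcal U\rangle=-\langle\gamma\psi+\nabla_p\mathcal T+\nabla\mathcal U,\nabla\mathcal U\rangle+\psi\,\mathbb K\,\mathrm D^2\mathcal U\,\psi^\top\le-\tfrac12|\nabla\mathcal U|^2+C|\psi|^2.$$
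For small $\varepsilon$, it follows that $|\mathcal L-\mathcal H|\le\mathcal H/4$ and $\dot{\mathcal L}\le-c_0\mathcal L$ on $\Omega$, for some $c_0>0$.

By (4), $G(z)=\int_0^\infty e^{2\rho t}|ze^{tJ}|^2dt$ is a positive definite quadratic form. It satisfies $\langle\nabla G,zJ\rangle=-2\rho G-|z|^2$. Choose an integer $m$ with $mc_0\ge2\rho+1$, and set $W=G+b\mathcal L^m$. Since $F(z)=zJ+O(|z|^2)$,
$$\dot W+2\rho W\le-|z|^2+C|z|^3-b\mathcal L^m\qquad\text{on }\Omega.$$
The right side is nonpositive for $|z|\le1/C$. On the rest of $\Omega$, the function $\mathcal L$ is bounded away from zero, so a large $b$ gives property 1.

We have $\mathcal L\le5\bar H/8$ where $\mathcal H\le\bar H/2$, and $\mathcal L\ge3\bar H/4$ on $\partial\Omega$. After increasing $b$, we can therefore choose
$$\max_{\mathcal H\le\bar H/2}W\le w_0<w_1<\min_{\partial\Omega}W.$$
Take a smooth cutoff $0\le\chi\le1$ that equals $1$ near $\Omega$ and is compactly supported in the open set $\Omega\cup\{W>w_1\}$. Replacing $W$ by $\chi W+(1-\chi)w_1$ gives property 2. ∎

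**Corollary 3.** *Every solution of (2) starting in $\Omega$ satisfies $\mathcal H(z(t))\le C(1+t)^2e^{-2\rho_*t}\mathcal H(z(0))$.*

**Proof.** The set $\Omega$ is forward invariant. Lemma 2 with $\rho=3\rho_*/4$ gives $|F(z(s))-z(s)J|\le Ce^{-3\rho_*s/2}|z(0)|$. Insert this bound and (4) into Duhamel's formula. ∎

### 3.2 The Finite-Particle Algorithm

**Theorem 4.** *Let $0<\rho<\rho_*$. There are $h_0,c,C>0$ such that the following hold for all $h\le h_0$, all $M$ and $k$, and all initial states as in Section 2.2.*

*(a) The energy satisfies*
$$\mathbb E\,\mathcal H(z^{(k)})\le C\Big(e^{-2\rho kh}\,\mathcal H(z^{(0)})+\frac1{M^2}\Big).\tag{5}$$
*The same bound holds for $\mathbb E|p^{(k)}-\pi|^2$.*

*(b) The probability of a restart in the first $k$ iterations is at most $2nk\,e^{-ch^2M}$.*

*Moreover, (5) fails for every $\rho>\rho_*$, whatever $h_0$ and $C$ are.*

**Proof.** Take $W$ from Lemma 2 for some $\rho_1\in(\rho,\rho_*)$, and condition on the current state $z\in\Omega$. Step 1 gives
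$$\hat p=p+h\psi\mathbb K(p)+\xi,\qquad\mathbb E\xi=0,\qquad\mathbb E|\xi|^2\le\frac{Ch|z|}M.\tag{6}$$
Indeed, $\hat p-p$ is the average of $M$ independent displacements, each with second moment at most $Ch|\psi|$. The factor $|z|$ in (6) is the source of the $1/M$ accuracy.

Restrict $B$ to the compact set $\{\mathcal U\le\bar H\}\times\{|\psi|\le\max_\Omega|\psi|\}$, and extend it to a globally Lipschitz map. Define $\hat z=(\hat p-\pi,\psi+hB(\hat p,\psi))$ using this extension. The next state $z^+$ equals $\hat z$ if $\hat z\in\Omega$, and equals $z^{(0)}$ otherwise. Property 2 of Lemma 2 gives $W(z^+)\le W(\hat z)$.

We have $\hat z=z+hF(z)+(\xi,\zeta)$ with $|\zeta|\le Ch(h|z|+|\xi|)$. The Hessian of $W$ is bounded and $|\nabla W(z)|\le C|z|$, so Taylor's formula yields
$$W(\hat z)\le(1-2\rho_1h+Ch^2)W(z)+\langle\nabla_pW(z),\xi\rangle+C|\xi|^2.\tag{7}$$
Choose $h_0<1/\gamma$ so small that the first coefficient is at most $1-(\rho+\rho_1)h$. By (6) and Young's inequality,
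$$\mathbb EW(z^+)\le\big(1-(\rho+\rho_1)h\big)W(z)+\frac{Ch}M\sqrt{W(z)}\le(1-2\rho h)W(z)+\frac{Ch}{M^2}.\tag{8}$$
Iterating (8) proves (a).

Since $\xi$ is bounded, (7) also gives $W(\hat z)\le(1-2\rho h)W(z)+C|\xi|$. Hence there is $c_1>0$ such that $W(z)\le w_0$ and $|\xi|\le c_1h$ imply $W(\hat z)\le w_0$, and so $\hat z\in\Omega$.

Each $\hat p_i$ is an average of $M$ independent Bernoulli variables. By Hoeffding's (1963) inequality, $\Pr(|\xi_i|>s)\le2e^{-2Ms^2}$. A union bound with $s=c_1h/\sqrt n$ proves (b).

Finally, suppose that (5) holds for some $\rho>\rho_*$. Fix a small $z^{(0)}$ with $p^{(0)}$ rational, and let $M\to\infty$ through multiples of a common denominator. By (6) and (b), the iterates converge in probability to those with $\xi=0$. Letting $h\to0$ then gives $|z(t)|\le Ce^{-\rho t}|z(0)|$ for the flow (2).

By continuity this holds for all small $z(0)$. Differentiating the flow at $0$ gives $\|e^{tJ}\|\le Ce^{-\rho t}$. This is impossible, because $J$ has an eigenvalue with real part $-\rho_*$. ∎

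**Remark.** Before the first restart, every state holds at least $cM$ particles and all transition probabilities are valid. For large $M$, the safeguards of Zhou et al. (2025), with any fixed particle threshold, are therefore inactive until then. Started from $z^{(0)}$ with constant damping, their Algorithm 3 thus satisfies the bound on $\mathbb E|p^{(k)}-\pi|^2$ in (a), with the additional term $Cke^{-ch^2M}$.

### 3.3 Optimal Accuracy and Exact Absorption

The error $|p^{(k)}-\pi|$ is never smaller than $d_M$, which may be far smaller than $1/M$. The algorithm attains this lower bound up to a constant.

**Theorem 5.** *Fix $\rho$ and $h\le h_0$ as in Theorem 4, and let $k_M=\lceil\log M/(\rho h)\rceil$. There are $M_0,c,C>0$ such that*
$$d_M\le\mathbb E\big|p^{(k_M+k)}-\pi\big|\le C\Big(d_M+\frac{e^{-ck}}M\Big)\qquad(M\ge M_0,\ k\ge0).\tag{9}$$
*If in addition $M\pi\in\mathbb Z^n$, then with probability at least $1-Ce^{-ck}$ we have $p^{(l)}=\pi$ for all $l\ge k_M+k$.*

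The difficulty is that particles move only toward larger $\psi$, so the histogram might be unable to reach the best lattice point. The next lemma, proved in Appendix A, excludes this.

Let $\Lambda=\mathbb Z^n\cap\mathbb 1^\perp$. Call $a=e_j-e_i$, with $i\sim j$, a *descent direction* at $y\in\Lambda$ if $\langle a,y\rangle_S<0$. Write $y\to y'$ if $y'-y$ is a nonnegative integer combination of descent directions at $y$.

**Lemma 6.** *For every $y\in\Lambda$ there is a finite chain $y\to\cdots\to0$.*

**Proof of Theorem 5.** The division into three regions below follows the proof of the weak Harris theorem of Hairer et al. (2011).

Choose $q\in\mathbb P_M$ with $|q-\pi|=d_M$, and put
$$\delta=Md_M,\qquad y=M(p-q)\in\Lambda,\qquad\Psi=M\psi,\qquad u=M|z|.$$
If $\delta$ exceeds a fixed $\delta_0>0$, then (9) follows from Theorem 4(a). We may thus assume that $\delta$ is as small, and $M$ as large, as needed.

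Start the chain at any state of $\Omega$ with $p\in\mathbb P_M$, keeping the same restart point. Subscripts on $u,y,\Psi$ denote time. For some $C_1\ge1$,
$$\mathbb Eu_k\le C_1(e^{-\rho kh}u_0+1),\qquad\mathbb Eu_1\le C_1u_0.\tag{10}$$
The first bound follows from (8). For the second, note that $|z^+|\le C|\hat z|$, because $\Omega$ is a bounded neighborhood of $0$. Also $|\hat z|\le C(|z|+|\hat p-p|)$ and $\mathbb E|\hat p-p|\le C|z|$.

Put $\beta=1-\gamma h\in(0,1)$. If $|y_{k+1}|+|\Psi_k|\le cM$, where $y_{k+1}$ is the outcome of Step 1, then no restart occurs. Expanding $B$ at $z=0$ then gives
$$|\Psi_{k+1}-\beta\Psi_k+h\,y_{k+1}S|\le C\Big(\delta+\frac{|y_{k+1}|^2+|\Psi_k|^2}M\Big).\tag{11}$$

*Small errors.* Suppose $u_0\le1/4$ and $\delta\le1/4$. Then $|y_0|<1$, so $y_0=0$. Let $\beta_1=(1+\beta)/2$. As long as no particle moves, (11) gives inductively $|\Psi_{k+1}|\le\beta_1|\Psi_k|+C\delta\le1$. Hence $u_k\le\beta_1^ku_0+C\delta$.

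The expected number of moves in the next step is at most $Cu_k$. The probability of any move during the first $N$ steps is therefore at most $C_2(u_0+N\delta)$, with $C_2\ge1$ independent of $N$. Set
$$\epsilon=\frac1{4C_2},\qquad\phi(u)=\min\{1,u/\epsilon\}.$$
If $u_0\le\epsilon$ and $\beta_1^N\le1/4$, we obtain
$$\mathbb E\phi(u_N)\le\tfrac12\phi(u_0)+C_N\delta.\tag{12}$$

*Large errors.* Let $R=4C_1$. If $u_0\ge R$ and $C_1e^{-\rho Nh}\le1/4$, then (10) gives
$$\mathbb Eu_N\le u_0/2.\tag{13}$$

*Intermediate errors.* We claim that for every sufficiently large $N$ there is $b>0$, independent of $M$, such that
$$\Pr(u_N\le\epsilon/2)\ge b\qquad\text{whenever }u_0\le R.\tag{14}$$
Only finitely many $y_0$ are possible, since $|y_0|\le R+1$. For each of them fix a chain from Lemma 6. Prescribe the following particle moves. Wait $L$ steps without moving, perform the next link of the chain in one step, and repeat. On reaching $y=0$, wait until time $N$, which we take large enough to leave at least $L$ steps.

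Along this schedule, $|y_k|$ is bounded independently of $L,N,M$. By induction in (11), the same holds for $|\Psi_k|$ when $M$ is large, and no restart occurs. At the end of a waiting period at $y$, (11) gives
$$|\Psi+yS/\gamma|\le C(\beta^L+\delta+M^{-1}).$$
Choose $L$ and $M_0$ large and $\delta_0$ small. Then $\langle\Psi,a\rangle\ge c$ for each of the finitely many descent directions $a$ in the schedule, at the time when it is used. Also $u_N\le\epsilon/2$.

Throughout the schedule, every state holds at least $cM$ particles, and each particle moves with probability at most $C/M$. Each required move has probability at least $c/M$ per particle. A step that prescribes $m\ge0$ moves therefore has probability at least
$$\frac{(cM)^m}{m!}\Big(\frac cM\Big)^m\Big(1-\frac CM\Big)^M.$$
This is bounded away from zero, uniformly in large $M$. Multiplying over the $N$ steps proves (14).

*Combining the regions.* Fix $N$ so that (12), (13) and (14) all hold. Let $\Phi(u)=\phi(u)+\eta u$, where $\eta>0$ satisfies
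$$\eta\,\epsilon\,C_1^N\le\tfrac14,\qquad\eta\,C_1(R+1)\le\tfrac b4.$$
Using (10), we find
$$\mathbb E\Phi(u_N)\le\begin{cases}\frac34\Phi(u_0)+C\delta,&u_0\le\epsilon,\\[3pt]1-\frac b4\le(1-\frac b4)\Phi(u_0),&\epsilon<u_0<R,\\[3pt]\frac{1+\eta R/2}{1+\eta R}\,\Phi(u_0),&u_0\ge R.\end{cases}$$
Thus $\mathbb E\Phi(u_N)\le(1-c)\Phi(u_0)+C\delta$ from every state.

For the chain started at $z^{(0)}$, (10) gives $\mathbb E\Phi(u_{k_M})\le C$. The Markov property then gives $\mathbb Eu_{k_M+lN}\le C(e^{-cl}+\delta)$ for all $l\ge0$. The second bound in (10) covers the intermediate times, and (9) follows.

If $d_M=0$, then $p\ne\pi$ forces $M|p-\pi|\ge1$. Markov's inequality and a sum over all later times give the last assertion. ∎

### 3.4 Consequences for the Choice of Potential

The entries of Table 1 are verified in Appendix A. In the last three rows $\bar H$ is arbitrary, so Theorems 4 and 5 apply to every positive initial distribution and every initial momentum.

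For `log-Fisher`, we have $\rho_*\le\sqrt\lambda=\alpha$ for every constant damping. Its optimal exponent therefore equals that of the MH master equation, and its asymptotic advantage over MH lies in its accuracy.

Adding the KL divergence to the potential raises the optimal exponent to $\sqrt{\alpha+\alpha^2}$. The resulting `KL+Fisher` flow still preserves positivity. Its vector field is unchanged when $\pi$ is multiplied by a constant, so it does not require the normalizing constant.

## 4 Dimension-Free Constants

The constants in Section 3 come from compactness. We now make the dependence on the graph explicit for the continuous-time particle system. Each particle at $i$ jumps to $j$ at rate $\omega_{ij}\theta_{ij}(p)(\psi_j-\psi_i)_+/p_i$, and $\dot\psi=B(p,\psi)$ between jumps. The generator is
$$\mathcal Af=\langle B,\nabla_\psi f\rangle+M\sum_{i:\,p_i>0}\ \sum_{j\ne i}\omega_{ij}\theta_{ij}(\psi_j-\psi_i)_+\Big[f\Big(p+\frac{e_j-e_i}M,\psi\Big)-f(p,\psi)\Big].$$
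In both theorems below, the state remains bounded and so do the jump rates. Dynkin's formula therefore applies.

### 4.1 Constant Mobility

We return to the setting of (1). Assumption 1 is not needed, states may be empty, and there are no restarts.

**Theorem 7.** *Let $\mathbb K\equiv K$. Let $\mathcal U\in C^2(\mathbb P(V))$ satisfy $\mathcal U(\pi)=0$, $\nabla\mathcal U(\pi)=0$ and $\mathrm D^2\mathcal U\succeq\mu K^\dagger$, where $\mu>0$. Suppose that*
$$\langle\nabla\mathcal U(p),e_j-e_i\rangle\ge0\qquad\text{whenever }p_i=0\text{ and }j\sim i.\tag{15}$$
*Put*
$$L_{ij}=\max_p\|e_j-e_i\|^2_{\mathrm D^2\mathcal U(p)},\qquad\sigma^2=\sum_{i\sim j}\omega_{ij}\theta_{ij}L_{ij}^2.$$
*For $\gamma=2\sqrt\mu$, every $M\ge1$, every initial state and every $t\ge0$,*
$$\sqrt{\mathbb E\,\mathcal H(z(t))}\le36\Big(\varphi(\sqrt\mu\,t)\sqrt{\mathcal H(z(0))}+\frac\sigma{2\sqrt\mu\,M}\Big),\tag{16}$$
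*where $\varphi(s)=e^{-s/2}$. If $\mathcal U$ is quadratic, one may take $\varphi(s)=(1+s)e^{-s}$.*

**Proof.** Write $g=\nabla\mathcal U(p)$ and $\mathcal L_a=\mathcal H+a\langle\psi,x\rangle$ for $a\ge0$. A jump from $i$ to $j$ increases $\mathcal L_a$ by at most
$$\frac{g_j-g_i+a(\psi_j-\psi_i)}M+\frac{L_{ij}}{2M^2}.$$
By (15), this quantity is nonnegative when $p_i=0$ and $\psi_j>\psi_i$. In an upper bound, we may therefore drop the restriction $p_i>0$ from the generator. The Cauchy–Schwarz inequality then gives
$$\mathcal A\mathcal L_a\le-(\gamma-a)\|\psi\|_K^2-a\gamma\langle\psi,x\rangle-a\langle g,x\rangle+\frac\sigma{2M}\|\psi\|_K.\tag{17}$$

Let $\mathcal L=\mathcal L_{\sqrt\mu}$ and $v=\psi+\sqrt\mu\,xK^\dagger$. Since $\mathcal U\ge\frac\mu2\|x\|_{K^\dagger}^2$, we have $\frac12\|v\|_K^2\le\mathcal L\le2\mathcal H$. Consequently
$$\mathcal H=\mathcal L+\|\psi\|_K^2-\langle\psi,v\rangle_K\le\big(\|\psi\|_K+\sqrt{\mathcal L}\big)^2.\tag{18}$$
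Strong convexity gives $\langle g,x\rangle\ge\mathcal U+\frac\mu2\|x\|^2_{K^\dagger}$, and $\langle g,x\rangle=2\mathcal U$ in the quadratic case. For $a=\sqrt\mu$, the first three terms of (17) thus sum to at most $-\kappa\sqrt\mu\,\mathcal L$. Here $\kappa=1$ in general and $\kappa=2$ in the quadratic case.

Use $\sqrt\mu\,t$ as the time variable, and set
$$Y=\sqrt{\mathbb E\mathcal H},\qquad\ell=\mathbb E\mathcal L,\qquad P=\mathbb E\|\psi\|_K^2,\qquad\nu=\frac\sigma{2\sqrt\mu\,M}.$$
We have $P\le2Y^2$. By (18) and Minkowski's inequality, $Y\le\sqrt P+\sqrt\ell$, so $P\ge Y^2-2Y\sqrt\ell$. Applying (17) with $a=\sqrt\mu$ and with $a=0$ gives
$$\ell'\le-\kappa\ell+\sqrt2\,\nu Y,\qquad Y'\le-\frac PY+\nu\le-Y+2\sqrt\ell+\nu.\tag{19}$$
The second inequality holds where $Y>0$, which suffices for its integrated form.

Let $w(t)=Y(0)\varphi(t)+\nu$, and let $A$ be the maximum of $Y/w$ on a finite interval $[0,t_1]$. For $s\le t$ we have $w(s)\le e^{\kappa(t-s)/2}w(t)$. The first inequality in (19) therefore gives
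$$\ell(t)\le2Y(0)^2e^{-\kappa t}+\frac{2\sqrt2}\kappa\,\nu A\,w(t).$$
Inserting this into the second, and using $\nu\le w$, we get
$$Y(t)\le e^{-t}Y(0)+\nu+2\int_0^te^{s-t}\sqrt{\ell(s)}\,ds\le6w(t)+\frac{2(2\sqrt2/\kappa)^{1/2}}{1-\kappa/4}\sqrt A\,w(t).$$
The last fraction is less than $5$ for $\kappa\in\{1,2\}$. Thus $A\le6+5\sqrt A$, and so $A\le36$. ∎

**Example.** The `Chi-squared` potential satisfies (15), with $\mu=\alpha$ and $L_{ij}=\pi_i^{-1}+\pi_j^{-1}$. If $|Q_{ii}|\le1$, as for MH, then $\sigma^2\le2\sum_i\pi_i^{-1}$. Write $\chi^2_t=\sum_i(p_i(t)-\pi_i)^2/\pi_i$. For $\psi(0)=0$ and any initial histogram,
$$\sqrt{\mathbb E\chi_t^2}\le36\Big((1+\sqrt\alpha\,t)e^{-\sqrt\alpha\,t}\sqrt{\chi_0^2}+\frac1M\Big(\frac1\alpha\sum_i\frac1{\pi_i}\Big)^{1/2}\Big).$$

**Remark.** Condition (15) cannot be omitted. On the path $1\sim2\sim3$, take $\pi$ uniform, $p(0)=(1,0,0)$ and $\psi(0)=0$. The vector $g=(1,2,-3)$ satisfies $\langle g,x(0)\rangle>0$, so it is the gradient at $p(0)$ of some positive definite quadratic form in $x$. For this potential, $\psi_2<\psi_1$ for all $t>0$, and no particle ever moves.

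### 4.2 Logarithmic Mean

**Theorem 8.** *Consider `KL`, `log-Fisher` or `KL+Fisher`, with $|Q_{ii}|\le1$, with $\lambda$ as in Table 1, and with $\gamma=2\sqrt\lambda$. Suppose that $R^{-1}\le p_i/\pi_i\le R$ for all $i$ whenever $\mathcal U(p)\le\bar H$. Let $M\ge2R/\min_i\pi_i$ and $\mathcal H(z(0))\le\bar H/2$. Restart from $z(0)$ whenever $\mathcal H\ge\bar H$. Then*
$$\mathbb E\,\mathcal H(z(t))\le C\Big(e^{-c\sqrt\lambda\,t}\,\mathcal H(z(0))+\frac1{\lambda M^2}\sum_i\frac1{\pi_i}\Big),$$
*where $c$ and $C$ depend only on $R$.*

**Proof.** All constants in this proof depend only on $R$. Every jump segment lies in the box $(2R)^{-1}\le r_i\le2R$. On this box, termwise comparison gives
$$\mathcal T\asymp\|\psi\|_K^2,\qquad\mathcal U\asymp\|x\|_S^2\ge\lambda\|x\|_{K^\dagger}^2,\qquad|\langle\nabla_p\mathcal T,x\rangle|\le C\mathcal T.$$
In particular, $\sqrt\lambda\,|\langle\psi,x\rangle|\le C\sqrt{\mathcal T\mathcal U}$.

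We also have $v\,\mathrm D^2\mathcal U\,v^\top\le C\sum_iv_i^2/\pi_i$ on the box. For $\mathrm D_{\rm KL}$ this is immediate. For $\mathrm I$, each edge contributes at most $C\omega_{ij}(v_i^2/\pi_i^2+v_j^2/\pi_j^2)$, and $\sum_{j\ne i}\omega_{ij}\le\pi_i$.

Let $\mathcal L=\mathcal H+\varepsilon\sqrt\lambda\langle\psi,x\rangle$, with $\varepsilon$ so small that $|\mathcal L-\mathcal H|\le\mathcal H/4$. Every restart then decreases $\mathcal L$. Restarts do not accumulate, since reaching $\bar H$ from $z(0)$ without a jump takes a fixed positive time.

The logarithmic mean is concave, so $\mathcal T$ is concave in $p$. Only $\mathcal U$ can therefore contribute a positive second-order term to a jump. With $\Sigma=\sum_i\pi_i^{-1}$, the Cauchy–Schwarz inequality gives
$$\mathcal A\mathcal L\le-2\gamma\mathcal T+\varepsilon\sqrt\lambda\big(2\mathcal T-\gamma\langle\psi,x\rangle-\langle\nabla_p\mathcal T,x\rangle-\langle\nabla\mathcal U,x\rangle\big)+\frac CM\sqrt{\Sigma\mathcal T}.$$
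These potentials are convex along straight lines (Appendix A), so $\langle\nabla\mathcal U,x\rangle\ge\mathcal U$. For small $\varepsilon$, Young's inequality yields
$$\mathcal A\mathcal L\le\sqrt\lambda\big(-4\mathcal T+C\varepsilon\mathcal T+C\varepsilon\sqrt{\mathcal T\mathcal U}-\varepsilon\mathcal U\big)+\frac CM\sqrt{\Sigma\mathcal T}\le-c\sqrt\lambda\,\mathcal L+\frac{C\Sigma}{\sqrt\lambda\,M^2}.$$
Dynkin's formula applied to $e^{c\sqrt\lambda t}\mathcal L$ completes the proof. ∎

**Remark.** After a sufficiently good warm start, the constants are absolute. Let $\Delta=\sum_i\pi_i(\sqrt{r_i}-1)^2$. Then $\mathrm D_{\rm KL}\ge\Delta$, and the Poincaré inequality gives
$$\mathrm I\ge2\sum_{i\sim j}\omega_{ij}(\sqrt{r_i}-\sqrt{r_j})^2\ge2\alpha\operatorname{Var}_\pi\sqrt r\ge\alpha\Delta.$$
Hence $R=2$ is admissible with $\bar H=\min_i\pi_i/12$ for `KL` and `KL+Fisher`, and with $\bar H=\alpha\min_i\pi_i/12$ for `log-Fisher`.

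## 5 Discussions

The convergence theorem of Zhou et al. (2025) extends to state-dependent mobilities, nonconvex potentials, discrete time and finitely many particles. Under Assumption 1, the threshold exponent $\rho_*$ and the order $d_M$ of the long-run mean error are both optimal.

The constants and the admissible step size in Section 3 are not explicit. The dimension-free bounds of Section 4 concern continuous time, and we have not shown that the factors $1/\mu$ and $1/\lambda$ in their error floors are necessary. For the original safeguards of Zhou et al., our estimates cover exponentially many iterations rather than all times. Time-dependent damping is not treated.

## Appendix A. Other Proofs

**Proof of Lemma 6.** Orthogonality in this proof refers to $\langle\cdot,\cdot\rangle_S$. Each edge whose vector is not orthogonal to $y$ contributes exactly one descent direction. Replace $y$ by a point reachable from it with the largest number of descent directions. Let $\mathcal D$ be the set of these directions, and let $\mathcal O$ be the set of edge vectors orthogonal to $y$.

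We first show that $\mathcal O\perp\mathcal D$. Suppose that some $b\in\mathcal O$ is not orthogonal to $\mathcal D$. Then none of the affine functions
$$(m_a)_{a\in\mathcal D}\mapsto\Big\langle a',\,y+\sum_{a\in\mathcal D}m_aa\Big\rangle_S,\qquad a'\in\mathcal D\cup\{b\},$$
vanishes identically. Their product is a nonzero polynomial, so it is nonzero at some nonnegative integer vector. The corresponding point is reachable and has more descent directions than $y$, a contradiction.

The graph is connected, so its edge vectors generate the group $\Lambda$. Write $y=y'+y''$, where $y'$ and $y''$ are integer combinations of $\mathcal D$ and $\mathcal O$ respectively. The vector $y''$ is orthogonal to both $y$ and $y'$, so $y''=0$. Thus $y=\sum_{a\in\mathcal D}n_aa$ with $n_a\in\mathbb Z$. If $\mathcal D$ is empty, we are done.

Otherwise, the convex hull of $\mathcal D$ does not contain $0$, because $\langle a,y\rangle_S<0$ on $\mathcal D$. Its point $w$ of least $S$-norm satisfies $\langle a,w\rangle_S\ge\|w\|_S^2>0$ for all $a\in\mathcal D$. After perturbing and scaling $w$, we may assume that $w=\sum_am_aa$ with positive integers $m_a$, and still $\langle a,w\rangle_S>0$ on $\mathcal D$.

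For a large integer $t$, we have $y\to y+tw$, and every $-a$ with $a\in\mathcal D$ is a descent direction at $y+tw$. Moreover,
$$-(y+tw)=\sum_{a\in\mathcal D}(n_a+tm_a)(-a)$$
has nonnegative coefficients. Hence $y+tw\to0$. ∎

**Verification of Table 1.** The logarithmic mean equals $\int_0^1r_i^sr_j^{1-s}ds$. It is therefore smooth, positive and concave, and it equals $1$ at $p=\pi$. Every potential in the table is smooth on $\mathbb P_+$ and positive away from $\pi$.

The function $(s,t)\mapsto(s-t)\log(s/t)$ is jointly convex. All the potentials except `con-Fisher` are thus convex along straight lines, so $\pi$ is their only critical point. The `con-Fisher` potential is a positive definite quadratic form in the global coordinates $\log(r_i/r_n)$, $i<n$, which gives the same conclusion.

In the first two rows, compactness of the sublevel set follows from the restriction on $\bar H$. For the other rows, every boundary point of the simplex has an edge with $p_i>0=p_j$. The Fisher term of that edge tends to infinity there, so all sublevel sets are compact.

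Finally, let $D=\operatorname{diag}(\pi)$, so that $K=-DQ$ in every row. As a quadratic form on $\mathbb 1^\perp$, the Hessian $S$ is $D^{-1}$ in the first two rows, $D^{-1}KD^{-1}$ in the next two, and their sum in the last.

Put $x=fK$ in (3), and expand $f$ in an $L^2(\pi)$-orthonormal eigenbasis of $-Q$, with coefficients $f_l$ and eigenvalues $\alpha_l$. The denominator is $\sum_l\alpha_lf_l^2$. The numerators are $\sum_l\alpha_l^2f_l^2$, $\sum_l\alpha_l^3f_l^2$ and their sum. The minima are therefore $\alpha$, $\alpha^2$ and $\alpha+\alpha^2$. ∎
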